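\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\dive}{div}

\title{Convex Potential Flows in Total Variation and Relative Entropy:\\
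Universality and Near-Optimal Rates with One Neuron per Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex potential flow (CP-Flow) transforms data by the gradient of an input convex neural network. It is trained by maximum likelihood, but its universality theorem concerns only convergence in distribution. We prove that a single CP-Flow block, with one softplus neuron per layer, is universal in \emph{total variation} between any two densities. With a Gaussian base, its Kullback--Leibler (KL) error can be made arbitrarily small \emph{if and only if} the data have finite second moment and finite entropy. Our main result is quantitative. For data in $\R^d$ with variance $v^2$ and Fisher information $\gI$, a network with $N$ neurons achieves error $O_d(v\sqrt{\gI}\,N^{-1/d}\log^5N)$ in total variation, in KL divergence, and in mean distance to the optimal transport map, all at once. The density may vanish and the optimal map may be discontinuous. The network is described by $O_d(N\log N)$ bits, and no density model of that description length improves the first two rates by more than a power of $\log N$.
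\end{abstract}

\section{Introduction}

Normalizing flows \citep{rezende} are valued for their explicit densities, and are fitted by minimizing a KL divergence. The convex potential flows of \citet{huang} take the invertible map to be the gradient of a strongly convex network. The main theorem of that work says that gradients of input convex neural networks (ICNNs, \citealp{amos}) can carry any absolutely continuous distribution arbitrarily close to any target, in the sense of convergence in distribution.

This leaves a question: ``does a CP-Flow also approximate the density, and with how many neurons?'' The difficulty is visible on the line. The increasing maps $x+\sin(nx)/(2n)$ tend uniformly to the identity, so the images of a Gaussian converge in distribution. Their derivatives keep oscillating between $1/2$ and $3/2$, so the densities do not converge. Convexity turns approximation of a potential into approximation of its gradient, but the likelihood involves the Hessian. In higher dimensions, moreover, the Hessian of the optimal transport potential can be singular or degenerate even for smooth data.

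We answer both parts of the question. First, we replace convergence in distribution by convergence in total variation for every pair of densities, and we determine exactly which data distributions can be fitted in KL divergence from a Gaussian base. Second, we prove the rate $N^{-1/d}$, up to logarithms, assuming only finite variance and finite Fisher information. Third, we show that this rate, including its dependence on those two quantities, is optimal up to logarithms among all density models of the same description length. On this class of data, restricting a flow to one convex block of width one therefore costs at most a polylogarithmic factor in the worst case.

\section{Background: Convex Potential Flows and Optimal Transport}
\label{sec:background}

An ICNN with activation $s$ is a scalar function $\Phi=z_{n+1}$ given by
\[
z_1=U_1(x),\qquad z_k=P_k\,s(z_{k-1})+U_k(x)\quad(2\le k\le n+1),
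\]
where the maps $U_k$ are affine and the matrices $P_k$ have nonnegative entries. Its neurons are the coordinates of $z_1,\dots,z_n$, and it has \emph{width one} if all of these vectors are scalars. Following \citet{huang}, we say that $s$ is of \emph{softplus type} if it is convex, $s\ge\relu$, and $s-\relu$ vanishes at $\pm\infty$. The standard example is $\sigma(t)=\log(1+e^t)$. A CP-Flow is the gradient of a potential
\[
F(x)=\tfrac{\alpha}{2}|x|^2+\Phi(x),\qquad\alpha>0,
\]
and we use the same name for $F$. When $s$ is $C^2$, the map $\nabla F$ is a diffeomorphism of $\R^d$. Throughout, $X\sim\mu$, the law of $\nabla F(X)$ is $\mu_F$, and $\gamma$ denotes the standard Gaussian measure and its density.

\paragraph{Distances Between Densities}
For measures $\mu,\nu$ with densities $p,q$, let
\[
\TV(\mu,\nu)=\int(p-q)_+,\qquad \KL(\mu\|\nu)=\int p\log\frac pq,\qquad D_+(\mu\|\nu)=\int p\log_+\frac pq,
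\]
where $\log_+=\max(\log,0)$. The inequality $\log t\ge1-1/t$ gives
\begin{equation}\label{eq:dplus}
\max\{\TV,\KL\}\le D_+\le\KL+1 .
\end{equation}
A bound on $D_+$ thus controls both distances, without the square root in Pinsker's inequality. By a change of variables, each of the three quantities is the same for the pair $(\mu_F,\nu)$ as for the pair of densities $(p,q_F)$, where
\begin{equation}\label{eq:model}
q_F(x)=q(\nabla F(x))\det\nabla^2F(x).
\end{equation}
In density estimation, $\mu$ is the data distribution, $\nu$ is the base, and $q_F$ is the model. In variational inference, $\mu$ is the base and $\nu$ is the posterior. In both cases the training objective is $\KL(\mu_F\|\nu)$.

\paragraph{Optimal Transport}
For any two densities there is a convex function $G$, the \emph{Brenier potential}, with $\nabla G(X)\sim\nu$ \citep{brenier,mccann95}. By \citet[Section~4]{mccann97}, at $\mu$-almost every $x$ it has a second-order Taylor expansion, whose Hessian is positive definite and satisfies
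\begin{equation}\label{eq:MA}
p(x)=q(\nabla G(x))\det\nabla^2G(x).
\end{equation}
No moment assumptions are needed for these facts. We write $\gI(\mu)=4\int|\nabla\sqrt p|^2$ for the Fisher information, which is infinite unless $\sqrt p\in H^1(\R^d)$. Our rate uses the following identity.

\begin{thm}[\textbf{Kolesnikov's identity}]\label{thm:kol}
Let $\mu$ have finite second moment, finite Fisher information, and density $e^{-V}$, where $V$ is smooth and bounded below and $\nabla^2V$ is bounded above. Then the Brenier potential $G$ from $\mu$ to $\gamma$ is smooth, $\nabla G$ is a diffeomorphism of $\R^d$, and $H=\nabla^2G$ satisfies
\[
\gI(\mu)=\int\|H\|_{\rm HS}^2\,d\mu+\int\sum_{i=1}^d\big\|H^{-1/2}(\partial_iH)H^{-1/2}\big\|_{\rm HS}^2\,d\mu .
\]
\end{thm}

This is equation (10) of \citet{kolesnikov}, established under these hypotheses in Step~1 of the proof of his Theorem~3.1. The diffeomorphism property comes from Caffarelli's regularity theory; see \citet{cordero} for the case of the whole space.

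\section{Softplus Chains}

We now describe the networks that we use (\ref{sec:modeling}) and compare them with earlier approximation results (\ref{sec:connection}).

\subsection{Modeling}
\label{sec:modeling}

\paragraph{Chains}
For a temperature $\tau>0$, define the soft maximum
\[
a\oplus_\tau b=\tau\log(e^{a/\tau}+e^{b/\tau})=b+\tau\sigma\big((a-b)/\tau\big).
\]
A \emph{chain} with $N$ neurons is a function $\Phi=\Phi_N$ obtained from affine functions $\ell_0,\dots,\ell_N$ by setting $\Phi_0=\ell_0$ and $\Phi_k=\Phi_{k-1}\oplus_{\tau_k}\ell_k$. It is an ICNN of width one with activation $\sigma$, because $z_k=(\Phi_{k-1}-\ell_k)/\tau_k$ satisfies
\[
z_k=\frac{\tau_{k-1}}{\tau_k}\sigma(z_{k-1})+\frac{\ell_{k-1}-\ell_k}{\tau_k},\qquad \Phi=\tau_N\sigma(z_N)+\ell_N .
\]
At zero temperature this is how \citet{huang} represent a maximum of affine functions. Since $\oplus_\tau$ is associative, a chain with a single temperature is a log-sum-exp function.

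\paragraph{Soft Legendre Transform}
Let $G^*$ be the convex conjugate of $G$, and let $B_R$ be the closed ball of radius $R$ about the origin. A continuous version of a log-sum-exp function is
\begin{equation}\label{eq:S}
S(x)=\varepsilon\log\Big(\frac1{\vol B_R}\int_{B_R}e^{(x\cdot y-G^*(y))/\varepsilon}\,dy\Big).
\end{equation}
Let $\pi_x$ be the probability measure on $B_R$ whose density is proportional to the integrand. Differentiation gives
\begin{equation}\label{eq:cumulants}
\nabla S(x)=\int y\,d\pi_x,\qquad\nabla^2S(x)=\Cov(\pi_x)/\varepsilon,\qquad\|\nabla^3S\|\le8R^3/\varepsilon^2 .
\end{equation}
Laplace's method compares $\pi_x$ with the Gaussian of mean $\nabla G(x)$ and covariance $\varepsilon\nabla^2G(x)$. This is why $S$ reproduces the Hessian of $G$ as well as its gradient.

\subsection{Connection to other approximation results}
\label{sec:connection}

\paragraph{Convex Networks}
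ICNNs \citep{chen,huang} and log-sum-exp functions \citep{calafiore} approximate convex functions uniformly on compact sets, and \citet{chaudhari} prove universality for gradients of convex functions. Recent rates for function values or gradients include those of \citet{hundrieser} and \citet{park}. As the example in the introduction shows, such bounds do not control the density \eqref{eq:model}. \citet{drygala} do control second derivatives. They obtain consistency in Jensen--Shannon divergence for positive $C^{1,\alpha}$ densities on a cube, using networks whose convexity is enforced by a penalty.

\paragraph{Flows in Strong Metrics}
Universality in total variation is known for other families, including coupling flows \citep{ishikawa} and continuous-time flows \citep{alvarez}. \citet{iske} prove it for bi-Lipschitz maps generated by a diffusion, with KL convergence for targets such as Gaussian convolutions. These maps need not be gradients of convex functions. We know of no earlier result of either kind for a CP-Flow block.

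\paragraph{Laplace Approximation and Moment Matching}
For smooth, nondegenerate potentials, Laplace expansions related to \eqref{eq:S} appear in the $C^2$ approximation of toric K\"ahler potentials \citep{song} and in the estimation of transport maps \citep{pooladian}. Our rate needs a version that uses only an integrated bound on third derivatives. To discretize \eqref{eq:S} we use moment matching, as \citet{ghosal} do for Gaussian mixtures. The points at which moments are matched are chosen using the self-concordance of log-Laplace transforms \citep{bubeck} and a volume argument of the kind used by \citet{klartag}.

\section{Theoretical Analyses}
\label{sec:theory}

We show (1) that CP-Flows approximate densities, (2) how fast they do so, and (3) that this speed is nearly the best possible. The proofs are in Appendices~\ref{app:univ}, \ref{app:rate} and~\ref{app:optim}, after some preparation in Appendix~\ref{app:chain}.

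Since $\mu_F$ has a density whenever $\mu$ does, convergence in total variation forces $\nu$ to have a density. Nothing else is required.

\begin{thm}[\textbf{Strong universality}]\label{thm:univ}
Let $s$ be a $C^2$ activation of softplus type, and let $\mu,\nu$ have densities $p,q$ on $\R^d$. Infima below are over CP-Flows with activation $s$. If $s=\sigma$, they may be restricted to width one.
\begin{enumerate}[label=(\alph*)]
\item $\inf_F\TV(\mu_F,\nu)=0$.
\item Suppose that $\E\log_+p(X)<\infty$, and that $q(y)\ge e^{-W(|y|)}$ for a nondecreasing $W:[0,\infty)\to[0,\infty)$ with $\E\,W(a|X|)<\infty$ for some $a>0$. Then $\inf_FD_+(\mu_F\|\nu)=0$, and hence $\inf_F\KL(\mu_F\|\nu)=0$.
\item Suppose that $s''$ is bounded. Then
\[
\inf_F\KL(\mu_F\|\gamma)=
\begin{cases}
0&\text{if }\E|X|^2<\infty\text{ and }\E\log_+p(X)<\infty,\\
\infty&\text{otherwise.}
\end{cases}
\]
\end{enumerate}
\end{thm}

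Part (c) settles density estimation with a Gaussian base. Part (b), with $\mu=\gamma$, covers variational inference for every posterior whose negative log-density is bounded above by a polynomial.

For the rate, let $M\ge1$ and consider the class
\[
\gP(M)=\{\mu:\ \E|X|^2\le1,\ \gI(\mu)\le M^2\}.
\]
It allows heavy tails and disconnected supports, so the associated Brenier maps need not be continuous.

\begin{thm}[\textbf{Approximation rate}]\label{thm:rate}
For every $d\ge1$ there is a constant $C$ with the following property. For each $N\ge2$ there is a set $\gF_N$ of at most $2^{CN\log N}$ CP-Flows, each of width one, with activation $\sigma$ and at most $N$ neurons, such that for every $M\ge1$ and every $\mu\in\gP(M)$, some $F\in\gF_N$ satisfies
\[
D_+(\mu_F\|\gamma)+\E|\nabla F(X)-\nabla G(X)|\le C\,M\,N^{-1/d}(\log N)^5 .
\]
Here $G$ is the Brenier potential from $\mu$ to $\gamma$. In particular, the same bound holds for $\TV(\mu_F,\gamma)$ and for $\KL(\mu_F\|\gamma)$.
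\end{thm}

\paragraph{N.B.}
The moment condition is a normalization. If $X$ has mean $x_0$ and variance $v^2=\E|X-x_0|^2$, apply the theorem to $(X-x_0)/v$ and use the potential $vF((x-x_0)/v)$, which is again a CP-Flow of width one. The bound then holds with $M=v\sqrt{\gI(\mu)}$, a number that is at least $d$ by the Cram\'er--Rao inequality.

\medskip
The proof has three parts. Theorem~\ref{thm:kol} implies that the Hessian is almost constant along most short segments, and convexity prevents the remaining segments from spoiling Laplace's method. Next, the integral \eqref{eq:S} can be replaced on $B_r$ by a sum of about $(r/\varepsilon)^{d/2}$ terms, however badly conditioned $G$ is. Finally, we let the temperature grow in proportion to $|x|$, so that every dyadic shell needs the same number of neurons, and we join the shells into one chain.

Smoothing extends the total variation bound to densities of infinite Fisher information.

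\begin{corollary}\label{cor:rough}
Let $\mu$ have a density $p$ and satisfy $\E|X|^2\le1$. Put $\omega(h)=\sup_{|z|\le h}\|\sqrt{p(\cdot+z)}-\sqrt p\|_{L^2}$. For every $N\ge2$, some CP-Flow of width one with at most $N$ neurons satisfies
\[
\TV(\mu_F,\gamma)\le C\big(\omega(N^{-1/d})+N^{-1/d}\big)(\log N)^5,
\]
where $C$ depends only on $d$.
\end{corollary}

A standard packing argument shows that Theorem~\ref{thm:rate} leaves little room for any other model.

\begin{thm}[\textbf{Optimality of the rate}]\label{thm:lower}
For every $d\ge1$ there are constants $M_0,c>0$ with the following property. Let $M\ge M_0$ and $b\ge1$, and let $\mathcal Q$ be any set of at most $2^b$ absolutely continuous distributions on $\R^d$. Then some $\mu\in\gP(M)$ satisfies
\[
\min\{\TV(\mu,Q),\KL(\mu\|Q)\}\ge c\min\{1,Mb^{-1/d}\}\qquad\text{for all }Q\in\mathcal Q .
\]
\end{thm}

The models $q_F$ with $F\in\gF_N$ correspond to $b=CN\log N$. For $M_0\le M\le N^{1/d}$, the upper and lower bounds therefore differ only by a factor $O_d((\log N)^{5+1/d})$.

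\section{Conclusion}

One CP-Flow block of width one approximates densities in total variation and, from a Gaussian base, in KL divergence whenever that divergence can be finite at all. Under bounds on the variance and the Fisher information, it does so at the optimal rate up to logarithms.

The rate is proved for the Gaussian base and the standard softplus, with constants that depend on the dimension. The lower bound counts bits, so it does not address weights of unlimited precision. The right power of the logarithm remains open, as does the question of whether training finds these networks.

\appendix

\section{Properties of Softplus Chains}
\label{app:chain}

\paragraph{Notation:}
The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. We write $\|\cdot\|$ for the operator norm and $\jb x=(1+|x|^2)^{1/2}$.

\begin{lemma}\label{lem:chain}
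Let $\Phi$ be a chain with $N$ neurons whose slopes $\nabla\ell_k$ lie in $B_R$. Then $|\nabla\Phi|\le R$ and $\Phi\ge\max_k\ell_k$. If all temperatures lie in $[\tau,1]$, then also:
\begin{enumerate}[label=(\roman*)]
\item $\|\nabla^3\Phi\|\le CN^2R^3/\tau^2$;
\item as a function of the values $\ell_0,\dots,\ell_N$, the chain satisfies $0\le\partial\Phi/\partial\ell_k\le e^{\ell_k-\Phi}$ and $\sum_k\partial\Phi/\partial\ell_k=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\nabla\Phi_k$ is a convex combination of $\nabla\Phi_{k-1}$ and $\nabla\ell_k$, and $a\oplus_\tau b\ge\max(a,b)$. This gives the first two claims. Since $0\le\sigma'\le1$ and $\sigma'',\sigma'''$ are bounded,
\[
\|\nabla^2\Phi_k\|\le\|\nabla^2\Phi_{k-1}\|+\frac{CR^2}\tau,\qquad
\|\nabla^3\Phi_k\|\le\|\nabla^3\Phi_{k-1}\|+\frac{CR}{\tau}\|\nabla^2\Phi_{k-1}\|+\frac{CR^3}{\tau^2},
\]
and (i) follows by summation. For (ii), the partial derivatives of $u=a\oplus_{\tau_k}b$ are $e^{(a-u)/\tau_k}\le e^{a-u}$ and $e^{(b-u)/\tau_k}\le e^{b-u}$, and they sum to one. In the chain rule these upper bounds telescope.
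\end{proof}

Any smooth activation of softplus type can imitate a chain, at the cost of extra width.

\begin{lemma}\label{lem:activation}
Let $s$ be $C^2$ and of softplus type, and let $\Phi$ be a chain with slopes in $B_R$. There are ICNNs with activation $s$ and gradients in $B_R$ whose gradients and Hessians converge pointwise to those of $\Phi$.
\end{lemma}

\begin{proof}
The functions $s_\tau(t)=\tau s(t/\tau)$ satisfy $0\le s_\tau'\le1$ and converge uniformly to $\relu$ as $\tau\to0$. Let $\mathcal A$ be the set of finite convex combinations of their translates, and let $\overline{\mathcal A}$ be its closure in $C^2_{\rm loc}(\R)$.

Let $g$ be a smooth, compactly supported probability density. Normalized Riemann sums show that $g*s_\tau\in\overline{\mathcal A}$. Placing the derivatives on $g$ and letting $\tau\to0$ gives $g*\relu\in\overline{\mathcal A}$. The first two derivatives of $g*\relu$ are the distribution function of $g$ and $g$ itself. Letting $g$ run through normalized smooth truncations of $\sigma''$, we obtain $\sigma=\sigma''*\relu\in\overline{\mathcal A}$ by dominated convergence.

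Choose $\varphi_n\in\mathcal A$ converging to $\sigma$, and use $\varphi_n$ in place of $\sigma$ in the recursion $\Phi_k=\ell_k+\tau_k\sigma((\Phi_{k-1}-\ell_k)/\tau_k)$. Each neuron becomes a layer of $s$-neurons with nonnegative weights. The gradient is still a convex combination of the slopes, and the convergence follows from the chain rule by induction on $k$.
\end{proof}

The next proposition discretizes \eqref{eq:S}. The number of terms does not depend on $G$.

\begin{proposition}\label{prop:compress}
Let $S$ be given by \eqref{eq:S}, with $G^*$ finite on $\R^d$. Let $rR\ge\varepsilon$, and let $m$ be an integer larger than a constant depending only on $d$. There are $n\le Cm^d(rR/\varepsilon)^{d/2}$ points $y_i\in B_R$ and weights $w_i>0$ with sum one such that
\[
\widetilde S(x)=\varepsilon\log\sum_{i=1}^nw_i\,e^{(x\cdot y_i-G^*(y_i))/\varepsilon}
\]
satisfies $|\widetilde S-S|\le C\varepsilon3^{-m}$ on $B_r$ and $\widetilde S\le G$ on $\R^d$.
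\end{proposition}

\begin{proof}
The last assertion holds for any such points and weights, by the Fenchel--Young inequality. Put
\[
r'=r/\varepsilon,\qquad\Lambda(\xi)=S(\varepsilon\xi)/\varepsilon,\qquad Q(\xi)=\nabla^2\Lambda(\xi)+(R/r')I,\qquad|u|_\xi^2=u\cdot Q(\xi)u .
\]

\emph{The matrix $Q$ varies slowly.}
Let $\bar Y$ be a random vector of law $\pi_{\varepsilon\xi}$ minus its mean. It is log-concave, so $\E(z\cdot\bar Y)^4\le C_0^2(\E(z\cdot\bar Y)^2)^2$ for an absolute constant $C_0\ge1$ \citep{borell}. By the Cauchy--Schwarz inequality,
\[
|z\cdot(\partial_uQ)(\xi)z|=|\E(u\cdot\bar Y)(z\cdot\bar Y)^2|\le C_0|u|_\xi|z|_\xi^2 .
\]
Taking $z=u\ne0$ shows that $t\mapsto1/|u|_{\xi+tu}$ is $(C_0/2)$-Lipschitz. If $|u|_\xi\le1/C_0$, it follows that $|u|_{\xi+tu}\le2/C_0$ for $t\in[0,1]$. The derivative of $\log|z|^2_{\xi+tu}$ is then at most $2$ in absolute value. Hence
\begin{equation}\label{eq:selfconc}
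e^{-2}Q(\xi)\preceq Q(\xi+u)\preceq e^2Q(\xi)\qquad\text{if }|u|_\xi\le1/C_0 .
\end{equation}

\emph{A small net.}
Let $c_1=1/(27C_0\sqrt d)$ and $E(\xi)=\{\xi+u:|u|_\xi\le c_1\}$. Since $r'R\ge1$, we have $E(\xi)\subset B_{2r'}$ for $\xi\in B_{r'}$. By \eqref{eq:selfconc}, $\int_{E(\xi)}\sqrt{\det Q}\ge c$. On the other hand, $Q$ is the Jacobian of the map $\nabla\Lambda(\xi)+(R/r')\xi$, which sends $B_{2r'}$ injectively into $B_{3R}$. Therefore
\[
\int_{B_{2r'}}\sqrt{\det Q}\le\Big(\vol B_{2r'}\int_{B_{2r'}}\det Q\Big)^{1/2}\le C(r'R)^{d/2}.
\]
A maximal family of disjoint ellipsoids $E(\xi_j)$ with centers in $B_{r'}$ thus has at most $C(r'R)^{d/2}$ members. For each $\xi\in B_{r'}$, the ellipsoid $E(\xi)$ meets some $E(\xi_j)$. Comparing both $Q(\xi)$ and $Q(\xi_j)$ with the value of $Q$ at a common point gives
\begin{equation}\label{eq:net}
|\xi-\xi_j|_{\xi_j}\le(1+e^2)c_1\le9c_1 .
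\end{equation}

\emph{Moment matching.}
Write $\pi^j=\pi_{\varepsilon\xi_j}$, and define
\[
t^j(y)=C_0^{-1}Q(\xi_j)^{-1/2}\big(y-\nabla\Lambda(\xi_j)\big),\qquad\Gamma_j(y)=\sum_{l=1}^d2\cosh t^j_l(y).
\]
Each integral $\int e^{\pm t^j_l}d\pi^j$ equals $\exp(\Lambda(\xi_j+u)-\Lambda(\xi_j)-u\cdot\nabla\Lambda(\xi_j))$ for some $u$ with $|u|_{\xi_j}=1/C_0$. So \eqref{eq:selfconc} gives $\int\Gamma_j\,d\pi^j\le C$.

Consider the continuous functions $e^{\xi_j\cdot y-G^*(y)/\varepsilon}P(y)$, where $P$ is either $\Gamma_j$ or a monomial of degree less than $m$. There are at most $Cm^d(r'R)^{d/2}$ of them. By Carath\'eodory's theorem, their averages over $B_R$ are reproduced by a probability measure $\sum_iw_i\delta_{y_i}$ on $B_R$ whose number of atoms exceeds the number of functions by at most one. Thus
\[
\widetilde\pi^j=\sum_iw_i\,e^{\xi_j\cdot y_i-G^*(y_i)/\varepsilon-\Lambda(\xi_j)}\delta_{y_i}
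\]
and $\pi^j$ give the same integrals to $\Gamma_j$ and to polynomials of degree less than $m$.

Given $\xi\in B_{r'}$, choose $j$ as in \eqref{eq:net} and put $h(y)=(\xi-\xi_j)\cdot(y-\nabla\Lambda(\xi_j))$. Then $3|h|\le\max_l|t^j_l|$, so
\[
\Big|e^h-\sum_{k<m}\frac{h^k}{k!}\Big|\le3^{-m}e^{3|h|}\le3^{-m}\Gamma_j .
\]
It follows that $|\int e^hd\widetilde\pi^j-\int e^hd\pi^j|\le C3^{-m}$, while $\int e^hd\pi^j\ge1$ by Jensen's inequality. The ratio of these two integrals is $\exp((\widetilde S-S)(\varepsilon\xi)/\varepsilon)$, which proves the claim.
\end{proof}

\section{Universality Proof}
\label{app:univ}

We begin by recovering the pointwise Hessian of a convex function that need not be smooth.

\begin{proposition}\label{prop:hessian}
Let $G:\R^d\to\R$ be convex and $R$-Lipschitz. Suppose that at $\mu$-almost every point it has a second-order expansion with positive definite Hessian. Let $s$ be $C^2$ and of softplus type. Then there are ICNNs $\Phi_n$ with activation $s$ such that $|\nabla\Phi_n|\le R$ and $(\nabla\Phi_n,\nabla^2\Phi_n)\to(\nabla G,\nabla^2G)$ in $\mu$-probability. For $s=\sigma$ they can be taken to be chains.
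\end{proposition}

\begin{proof}
Fix such a point $x$, and put $y=\nabla G(x)$ and $H=\nabla^2G(x)$. The convex functions
\[
g_\varepsilon(u)=\big(G(x+\sqrt\varepsilon u)-G(x)-\sqrt\varepsilon\,y\cdot u\big)/\varepsilon
\]
converge locally uniformly to $u\cdot Hu/2$ as $\varepsilon\to0$. Their conjugates are
\[
f_\varepsilon(w)=\big(G^*(y+\sqrt\varepsilon w)-G^*(y)-\sqrt\varepsilon\,x\cdot w\big)/\varepsilon .
\]
For $w$ in a bounded set and small $\varepsilon$, the concave function $u\cdot w-g_\varepsilon(u)$ vanishes at the origin and is negative on a fixed large sphere. Its supremum is therefore attained inside that sphere. Hence $f_\varepsilon(w)\to w\cdot H^{-1}w/2$ locally uniformly. Since $f_\varepsilon$ is convex, nonnegative and zero at the origin, there is $a>0$ such that $f_\varepsilon(w)\ge a(|w|-1)$ for all $w$ and all small $\varepsilon$.

As $G^*=\infty$ outside $B_R$, the measure $\pi_x$ is the image under $w\mapsto y+\sqrt\varepsilon w$ of the probability density proportional to $e^{-f_\varepsilon}$. Dominated convergence and \eqref{eq:cumulants} give $\nabla S(x)\to y$ and $\nabla^2S(x)\to H$.

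For fixed $\varepsilon$, the finite nonzero measure $e^{-G^*(y)/\varepsilon}dy$ on $B_R$ is a weak limit of finitely supported measures on $B_R$. These define chains whose gradients and Hessians converge pointwise to those of $S$, by the mean and covariance formulas in \eqref{eq:cumulants}. Lemma~\ref{lem:activation} changes the activation. Convergence in probability is metrizable, so a diagonal choice completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
We identify measures with their densities. For large $R$, let $q_R=Z_R^{-1}\min(q,R)\one_{B_R}$, where $Z_R$ is the normalizing constant. Then $q\ge Z_Rq_R$, so $\TV(q_R,q)\le1-Z_R$, and $Z_R\to1$ as $R\to\infty$.

Fix $R$, and let $G$ be the Brenier potential from $p$ to $q_R$. Replacing $G$ by the supremum of its affine minorants with slopes in $B_R$ leaves its gradient unchanged $\mu$-almost everywhere. We may thus assume that $G$ is $R$-Lipschitz on $\R^d$. Take $\Phi_n$ from Proposition~\ref{prop:hessian}, and put
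\[
E_n=\{\det\nabla^2\Phi_n<\tfrac12\det\nabla^2G\},\qquad\alpha_n=\mu(E_n)+\tfrac1n,\qquad F_n=\tfrac{\alpha_n}2|x|^2+\Phi_n .
\]
Then $\alpha_n\to0$, so $(\nabla F_n,\nabla^2F_n)\to(\nabla G,\nabla^2G)$ in probability. Let $\rho_n$ be the density of $\nabla F_n(X)$.

(a) For a continuous probability density $g$, bounded convergence and \eqref{eq:MA} give
\[
\TV(\rho_n,g)=\int\Big(1-\frac{g(\nabla F_n)\det\nabla^2F_n}{p}\Big)_+d\mu\ \longrightarrow\ \int\Big(1-\frac{g(\nabla G)}{q_R(\nabla G)}\Big)_+d\mu=\TV(q_R,g).
\]
We can take $g$ arbitrarily close to $q_R$ in $L^1$, so $\TV(\rho_n,q_R)\to0$. The infimum in (a) is therefore at most $1-Z_R$ for every large $R$.

(b) Put $Y_n=\log_+(\rho_n/q)(\nabla F_n(X))$, so that $\E Y_n=D_+(\rho_n\|q)$. For every $\eta>0$,
\begin{equation}\label{eq:inprob}
\sP\Big(Y_n>\log\frac{1+\eta}{Z_R}\Big)\le\int_{\{\rho_n>(1+\eta)q_R\}}\rho_n\le\frac{1+\eta}{\eta}\TV(\rho_n,q_R)\to0 .
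\end{equation}
We check uniform integrability. The quantity $\rho_n(\nabla F_n)=p/\det\nabla^2F_n$ is at most $p\,\alpha_n^{-d}$ everywhere. Outside $E_n$ it is at most $2R/Z_R$ almost surely, by \eqref{eq:MA}. For large $n$ we also have $\alpha_n\le1$ and $|\nabla F_n(x)|\le R+\alpha_n|x|\le\max(2R,a|x|)$. Thus
\[
Y_n\le\log_+\frac{2R}{Z_R}+\log_+p(X)+W(2R)+W(a|X|)+d\log\frac1{\alpha_n}\,\one_{E_n}(X).
\]
The first four terms are integrable and do not depend on $n$. The last has mean at most $d\alpha_n\log(1/\alpha_n)\to0$. Together with \eqref{eq:inprob}, this gives $\limsup_n\E Y_n\le\log(1/Z_R)$. Now let $R\to\infty$.

(c) If both expectations are finite, apply (b) with $W(t)=t^2/2+(d/2)\log2\pi$. Conversely, suppose that $\KL(\mu_F\|\gamma)<\infty$ for some $F$, and let $\rho$ be the density of $\mu_F$. The variational formula for relative entropy gives
\[
\tfrac14\int|y|^2\rho\le\KL(\mu_F\|\gamma)+\log\int e^{|y|^2/4}d\gamma<\infty .
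\]
Since the Gaussian density is at most one, \eqref{eq:dplus} gives $\int\rho\log_+\rho<\infty$. Because $s'$ and $s''$ are bounded, induction over the layers shows that $\nabla^2F$ is bounded. Hence $\nabla F$ is bi-Lipschitz, and both finiteness properties pass from $\rho$ to $p$.
\end{proof}

\section{Approximation Rate Proof}
\label{app:rate}

We need a form of Laplace's method that tolerates an exceptional set on which only convexity is known.

\begin{lemma}\label{lem:laplace}
There is $c_0>0$, depending only on $d$, with the following property. Let $f:\R^d\to[0,\infty]$ be convex with $f(0)=0$, and let $\theta:\R^d\to[0,1]$ be measurable. Suppose that
\[
e^{-\theta(w)}\frac{|w|^2}2\le f(w)\le e^{\theta(w)}\frac{|w|^2}2\quad\text{whenever }\theta(w)<1,
\qquad\bar\theta:=\int\frac{\theta(w)\,dw}{(1+|w|)^{d+2}}\le c_0 .
\]
Then $Z=\int e^{-f}$ lies in $[1,\infty)$, and the mean $\bar w$ and covariance $\Sigma$ of the density $e^{-f}/Z$ satisfy $|\bar w|+\|\Sigma-I\|\le C\bar\theta\le1/2$.
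\end{lemma}

\begin{proof}
Call $w$ exceptional if $\theta(w)=1$. The exceptional points of $B_6$ have volume at most $C\bar\theta$. The convex set $\gK=\{f\le2\}$ contains all nonexceptional points of $B_1$, and no nonexceptional point with $|w|\ge4$.

Suppose that $\gK$ contains a point $w_0$ with $|w_0|=10$. Then $\frac12w_0+\frac12(\gK\cap B_1)$ is a subset of $\gK\cap(B_6\setminus B_4)$, so it consists of exceptional points. Its volume is at least $2^{-d}(\vol B_1-C\bar\theta)$, which is impossible if $c_0$ is small. Thus $f>2$ on the sphere of radius $10$, and convexity gives $f(w)\ge|w|/5$ for $|w|\ge10$.

Consequently $|e^{-f(w)}-e^{-|w|^2/2}|$ is at most $Ce^{-|w|/5}$ at exceptional points. At all other points it is at most $\theta(w)|w|^2e^{-|w|^2/6}$, by the mean value theorem. Therefore
\[
\int(1+|w|^2)\,\big|e^{-f(w)}-e^{-|w|^2/2}\big|\,dw\le C\bar\theta .
\]
All claims follow after decreasing $c_0$.
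\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Set
\[
\delta=N^{-1/d}(\log N)^3,\qquad L=\log(1/\delta),\qquad R=2+2\sqrt L,\qquad K=12d+25,
\]
\[
J=\lceil\log_2\delta^{-1/2}\rceil,\qquad\varepsilon_j=2^j\delta^2\quad(0\le j\le J).
\]
These parameters are used only for $N\ge N_0$, where $N_0$ is large and depends only on $d$. In that range $\delta$ is small, $1\le L\le\log N$, and $N\le\delta^{-2d}$. It suffices to bound the error by $CM\delta L^2$.

Let $\gF_N$ contain $|x|^2/2$. For $N\ge N_0$, let it also contain every $\frac\delta2|x|^2+\Phi$ in which $\Phi$ is a chain with at most $N$ neurons, temperatures among the $\varepsilon_j$, slopes in $B_R\cap\delta^{K+1}\mathbb Z^d$, and intercepts in $[-1/\delta,0]\cap\delta^{K+1}\mathbb Z$. Then $|\gF_N|\le2^{CN\log N}$.

\paragraph{Step 1: Reductions.}
The Gagliardo--Nirenberg inequality $\int u^{2+4/d}\le C\|\nabla u\|_{L^2}^2\|u\|_{L^2}^{4/d}$, applied to $u=\sqrt p$, gives
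\begin{equation}\label{eq:GN}
\E\,p(X)^{2/d}\le CM^2 .
\end{equation}
By Jensen's inequality, $\E\log_+p(X)\le C(1+\log M)$. So the potential $|x|^2/2$ has error at most $C(1+\log M)$. This suffices if $N<N_0$. It also suffices if $M\delta>1$, because $1+\log M\le M\delta+L$. From now on, $N\ge N_0$ and $M\delta\le1$.

For $0<t\le1/d$, the convolution $\mu_t=\mu*\mathcal N(0,tI)$ has second moment at most $2$. Its Fisher information is at most $M^2$, by convexity of $\gI$. Its density is bounded and has the form $e^{-V}$, with $V$ smooth and $\nabla^2V\preceq I/t$.

Suppose that the bound is proved for all $\mu_t$. Since $\gF_N$ is finite, a single $F$ works along a sequence $t\to0$. Along a subsequence the densities converge almost everywhere to $p$, and Fatou's lemma applies to $\int p\log_+(p/q_F)$. The optimal couplings of $\mu_t$ and $\gamma$ converge weakly to the unique optimal coupling of $\mu$ and $\gamma$ \citep[Theorem~5.20]{villani}. The integral of the nonnegative continuous function $|\nabla F(x)-y|$ is lower semicontinuous under this convergence. So the bound holds for $\mu$ as well.

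We may therefore assume that $\mu$ satisfies the hypotheses of Theorem~\ref{thm:kol}, with $\E|X|^2\le2$ and $\gI(\mu)=\E|\nabla V(X)|^2\le M^2$. No constant below depends on any other property of $\mu$.

\paragraph{Step 2: An integrated bound on the variation of the Hessian.}
With $H=\nabla^2G$, define the functions
\[
\kappa=\Big(\sum_i\|H^{-1/2}(\partial_iH)H^{-1/2}\|_{\rm HS}^2\Big)^{1/2},\qquad
k=(\tr H^{-1})^{1/2}(1+\kappa+|\nabla V|)+(1+\|H\|)^{1/2}.
\]
We claim that
\begin{equation}\label{eq:k}
\int_{\{|\nabla G|\le R\}}\jb x^{1/2}k\,d\mu\le CM\sqrt R .
\end{equation}
Let $U=\jb{\nabla G^*}\nabla G^*$. Convexity of $G^*$ gives $\dive U\ge\jb{\nabla G^*}\tr\nabla^2G^*\ge0$. Take a smooth cutoff $\chi$ with $\one_{B_R}\le\chi\le\one_{B_{R+2}}$ and $|\nabla\chi|\le1$. Since $\nabla G^*$ transports $\gamma$ to $\mu$, integration by parts gives
\[
\int_{\{|\nabla G|\le R\}}\jb x\tr H^{-1}\,d\mu\le\int\chi\dive U\,d\gamma=\int(\chi y-\nabla\chi)\cdot U\,d\gamma\le(R+3)\,\E\jb X^2\le CR .
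\]
Theorem~\ref{thm:kol} gives $\int(\kappa^2+\|H\|^2)\,d\mu\le M^2$. The Cauchy--Schwarz inequality, applied to each of the two terms of $k$, now proves \eqref{eq:k}.

\paragraph{Step 3: One potential for each shell.}
Put $\Delta=2(K+2d+1)\delta L$ and $r_0=0$. For $1\le i\le J+1$, averaging over the interval $[2^i,\frac322^i]$ yields a radius $r_i$ in that interval with
\begin{equation}\label{eq:radii}
\sP\big(\big||X|-r_i\big|<\Delta\big)\le4\Delta\,2^{-i}.
\end{equation}
For $0\le j\le J$, define
\[
G_j(x)=G(x)+\frac\delta2\sum_{i=0}^j(|x|^2-r_i^2),\qquad
\Omega_j=\{r_j\le|x|<r_{j+1},\ |\nabla G(x)|\le R-2\}.
\]
On $\Omega_j$, the largest of these potentials is $G_j$. Its Hessian is $H_j=H+(j+1)\delta I$, where $(j+1)\delta\le C\delta L\le1$. For $x\in\Omega_j$ we have $|\nabla G_j(x)-\nabla G(x)|\le C\delta L|x|\le1$, so $\nabla G_j(x)\in B_{R-1}$.

We also use the enlarged shells
\[
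\Omega_j'=\{r_j-1\le|x|\le r_{j+1}+1,\ |\nabla G(x)|\le R\}.
\]
On $\Omega_j'$ we have $2^j\le|x|+1\le5\cdot2^j$. Hence $\sqrt{\varepsilon_j}\le C\delta\jb x^{1/2}$ there, and each point belongs to at most three enlarged shells.

\paragraph{Step 4: The Hessian changes little along most segments.}
Fix $j$. Let $A=\nabla^2G_j^*$, and let $\rho$ be the density of $\nabla G_j(X)$. At $y=\nabla G_j(x)$ we have $A(y)=H_j(x)^{-1}$ and $\rho(y)=p(x)\det A(y)$. For $y,v\in\R^d$ and $t\in[0,1]$, put
\[
y_t=y+tv,\quad x_t=\nabla G_j^*(y_t),\quad A_t=A(y_t),\quad\lambda_t=k(x_t)\sqrt{v\cdot A_tv},\quad\Theta_t(y,v)=\int_0^t\lambda_{t'}\,dt' .
\]
The velocity $u=\dot x_t=A_tv$ satisfies $|u|\le(\tr H^{-1})^{1/2}\sqrt{v\cdot A_tv}$, with $H$ evaluated at $x_t$. Since $\dot A_t=-A_t(\partial_uH)A_t$ and $H_j\succeq H$,
\[
\|A_t^{-1/2}\dot A_tA_t^{-1/2}\|_{\rm HS}=\|H_j^{-1/2}(\partial_uH)H_j^{-1/2}\|_{\rm HS}\le\kappa|u|\le\lambda_t .
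\]
The definition of $k$ also gives
\[
\Big|\frac d{dt}\log\rho(y_t)\Big|\le(|\nabla V|+\sqrt d\,\kappa)|u|\le C\lambda_t,\qquad|\dot x_t|\le\lambda_t,\qquad
\Big|\frac d{dt}\nabla G(x_t)\Big|=|HH_j^{-1}v|\le|v|\le\lambda_t .
\]
Integrating these inequalities, we obtain
\begin{equation}\label{eq:segment}
e^{-\Theta_t}A_0\preceq A_t\preceq e^{\Theta_t}A_0,\qquad|v|\le\Theta_1 .
\end{equation}
Moreover, if $\Theta_t\le1$ and $x_0\in\Omega_j$, then $\rho(y)\le C\rho(y_t)$ and $x_t\in\Omega_j'$.

Now define
\[
\theta_j(x,w)=\min\big\{1,\ \Theta_1\big(\nabla G_j(x),(\varepsilon_jH_j(x))^{1/2}w\big)\big\},\qquad
\bar\theta_j(x)=\int\frac{\theta_j(x,w)\,dw}{(1+|w|)^{d+2}} .
\]
In the variable $v=(\varepsilon_jH_j(x))^{1/2}w$, the measure $(1+|w|)^{-d-2}dw$ has density
\[
n_y(v)=\varepsilon_j^{-d/2}\sqrt{\det A(y)}\,\Big(1+\sqrt{v\cdot A(y)v/\varepsilon_j}\Big)^{-d-2}.
\]
By \eqref{eq:segment}, $n_y(v)\le Cn_{y_t}(v)$ whenever $\Theta_t\le1$. Since $\min(1,\Theta_1)=\int_0^1\lambda_t\one\{\Theta_t\le1\}\,dt$,
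\begin{align*}
\int_{\Omega_j}\bar\theta_j\,d\mu
&=\int_0^1\!\!\iint\one\{x_0\in\Omega_j,\ \Theta_t\le1\}\,\lambda_t\,\rho(y)\,n_y(v)\,dy\,dv\,dt\\
&\le C\int_0^1\!\!\iint\one\{x_t\in\Omega_j'\}\,k(x_t)\sqrt{v\cdot A(y_t)v}\;\rho(y_t)\,n_{y_t}(v)\,dy\,dv\,dt\\
&\le C\sqrt{\varepsilon_j}\int_{\Omega_j'}k\,d\mu .
\end{align*}
For the last line, translate $y$ by $tv$ at fixed $(t,v)$, and then integrate in $v$, using $\int|w|(1+|w|)^{-d-2}dw<\infty$. Summing over $j$ and applying \eqref{eq:k} gives
\begin{equation}\label{eq:theta}
\sum_{j=0}^J\int_{\Omega_j}\bar\theta_j\,d\mu\le CM\delta\sqrt R .
\end{equation}

Call $x$ \emph{good} if it lies in some $\Omega_j$ with $\bar\theta_j(x)\le c_0$, and if $||x|-r_i|\ge\Delta$ for all $1\le i\le J+1$. Let $\gG$ be the set of good points. We have $\sP(|X|\ge r_{J+1})\le\delta$ and $\sP(|\nabla G(X)|>R-2)\le2^{d/2}e^{-(R-2)^2/4}\le C\delta$. Combining these with \eqref{eq:radii}, \eqref{eq:theta} and Markov's inequality,
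\begin{equation}\label{eq:bad}
\mu(\gG^c)\le CM\delta L .
\end{equation}

\paragraph{Step 5: Laplace's method at good points.}
Let $S_j$ be the function \eqref{eq:S} for the potential $G_j$ and the temperature $\varepsilon_j$. Fix $x\in\gG\cap\Omega_j$, and write $y=\nabla G_j(x)$ and $v=(\varepsilon_jH_j(x))^{1/2}w$. Define a convex function by
\[
f(w)=\frac{G_j^*(y+v)-G_j^*(y)-x\cdot v}{\varepsilon_j}=\frac1{\varepsilon_j}\int_0^1(1-t)\,v\cdot A_tv\,dt\qquad\text{if }y+v\in B_R,
\]
and $f(w)=\infty$ otherwise. If $\theta_j(x,w)<1$, then $|v|<1$ by \eqref{eq:segment}, so $y+v\in B_R$. Since $v\cdot A_0v=\varepsilon_j|w|^2$, the matrix bounds in \eqref{eq:segment} show that Lemma~\ref{lem:laplace} applies with $\theta=\theta_j(x,\cdot)$. By \eqref{eq:cumulants},
\begin{equation}\label{eq:Sder}
|\nabla S_j(x)-\nabla G_j(x)|\le\sqrt{\varepsilon_j\|H_j(x)\|}\le C\delta\jb x^{1/2}k(x),\qquad
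\nabla^2S_j(x)\succeq(1-C\bar\theta_j(x))H(x),
\end{equation}
where the last factor $1-C\bar\theta_j(x)$ is at least $1/2$. In addition, $Z\ge1$ and $\varepsilon_jH_j\succeq\delta^3I$ imply
\begin{equation}\label{eq:Sval}
S_j(x)=G_j(x)+\varepsilon_j\log\frac{Z\sqrt{\det(\varepsilon_jH_j(x))}}{\vol B_R}\ge G_j(x)-2dL\varepsilon_j .
\end{equation}

\paragraph{Step 6: Joining the shells.}
Apply Proposition~\ref{prop:compress} to $S_j$ with $r=2^{j+2}$ and $m=\lceil KL\rceil$. It gives a log-sum-exp function $\widetilde S_j\le G_j$, with slopes in $B_R$ and at most $CL^d(R/\delta^2)^{d/2}$ terms, such that $|\widetilde S_j-S_j|\le\delta^K$ on $B_{2^{j+2}}$. Define
\[
\Psi_0=\widetilde S_0,\qquad\Psi_i=\Psi_{i-1}\oplus_{\varepsilon_i}\widetilde S_i\quad(1\le i\le J).
\]
By associativity of each $\oplus_{\varepsilon_i}$, the function $\Psi_J$ is a chain. Its number of neurons is at most
\[
C(J+1)L^dR^{d/2}\delta^{-d}\le CN(\log N)^{1+5d/4-3d}\le N .
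\]

Let $x\in\gG\cap\Omega_j$. For $i>j$,
\[
G_j(x)-G_i(x)\ge\tfrac\delta2(r_i^2-|x|^2)\ge\tfrac\delta2\Delta2^i=(K+2d+1)L\varepsilon_i .
\]
For $i<j$ we have in the same way $G_j(x)-G_i(x)\ge\frac\delta2(|x|^2-r_j^2)\ge(K+2d+1)L\varepsilon_j$.

Put $\eta=\delta^{4d+8}$, and note that $x+B_\eta\subset B_{2^{j+2}}$. All the functions $\widetilde S_i$ are $R$-Lipschitz, and $\delta^K+2R\eta\le L\delta^2$. So \eqref{eq:Sval} and $\widetilde S_i\le G_i$ yield
\[
\widetilde S_i\le\widetilde S_j-KL\max(\varepsilon_i,\varepsilon_j)\qquad\text{on }x+B_\eta,\text{ for all }i\ne j .
\]
We work on this ball, using the elementary bounds
\[
\max(a,b)\le a\oplus_\tau b\le\max(a,b)+\tau,\qquad a\oplus_\tau b\le a+\tau e^{(b-a)/\tau}.
\]
If $j\ge1$, then $\sum_{i<j}\varepsilon_i\le\varepsilon_j$ gives $\Psi_{j-1}\le\widetilde S_j-(KL-1)\varepsilon_j$. Hence $0\le\Psi_j-\widetilde S_j\le e\,\varepsilon_j\delta^K$, and this is trivially true for $j=0$. For $i>j$ we have $\Psi_{i-1}\ge\widetilde S_j$, so $0\le\Psi_i-\Psi_{i-1}\le\varepsilon_i\delta^K$. Since $e\sum_i\varepsilon_i\le1$,
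\begin{equation}\label{eq:glue}
|\Psi_J-S_j|\le2\delta^K\qquad\text{on }x+B_\eta .
\end{equation}

\paragraph{Step 7: Rounding, and passing to derivatives.}
Subtract the largest intercept $\beta$ of $\Psi_J$ from all its intercepts. The resulting chain is $\Psi_J-\beta$, and it is at least $-R|x|$. Next, raise every intercept below $-1/\delta$ to $-1/\delta$, which preserves this lower bound. By Lemma~\ref{lem:chain}(ii), on the ball $|x|\le2^{J+2}\le8\delta^{-1/2}$ the value changes by at most
\[
N\int_{-\infty}^{-1/\delta}e^{t+2R|x|}\,dt\le\delta^K .
\]
Finally, round all coefficients toward zero to multiples of $\delta^{K+1}$. By the same lemma, the value on that ball changes by at most $\delta^{K+1}(1+\sqrt d\,|x|)\le\delta^K$. Call the resulting chain $\Phi$. Then $F=\frac\delta2|x|^2+\Phi$ belongs to $\gF_N$.

Let $x\in\gG\cap\Omega_j$ and $h=\Phi+\beta-S_j$. By \eqref{eq:glue}, $|h|\le4\delta^K\le\eta^3$ on $x+B_\eta$. By Lemma~\ref{lem:chain}(i) and \eqref{eq:cumulants},
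\[
\|\nabla^3h\|\le CN^2R^3\delta^{-4}\le\delta^{-4d-5}.
\]
The quadratic Taylor polynomial of $h$ at $x$ is therefore bounded by $2\delta^{-4d-5}\eta^3$ on $x+B_\eta$. Rescaling to the unit ball and using the equivalence of norms on quadratic polynomials, we get
\[
|\nabla h(x)|+\|\nabla^2h(x)\|\le C\delta^{-4d-5}\eta\le\delta^2 .
\]
The term $\delta I$ in $\nabla^2F$ absorbs this error in the Hessian. With \eqref{eq:Sder}, we conclude that on $\gG\cap\Omega_j$,
\begin{equation}\label{eq:Fder}
|\nabla F-\nabla G|\le C\delta\big(\jb x^{1/2}k+L\jb x\big),\qquad\log\frac{\det H}{\det\nabla^2F}\le C\bar\theta_j .
\end{equation}

\paragraph{Step 8: The error.}
By \eqref{eq:model} and \eqref{eq:MA},
\[
\log\frac p{q_F}=\frac{|\nabla F|^2-|\nabla G|^2}2+\log\frac{\det H}{\det\nabla^2F}.
\]
On $\gG$ we have $|\nabla F|+|\nabla G|\le3R$. Hence \eqref{eq:Fder}, \eqref{eq:k} and \eqref{eq:theta} give
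\[
\int_{\gG}\Big(\log_+\frac p{q_F}+|\nabla F-\nabla G|\Big)d\mu\le CR\delta(M\sqrt R+L)+CM\delta\sqrt R\le CM\delta L^2 .
\]
On all of $\R^d$ we have $|\nabla F|\le R+\delta|x|$, $\nabla^2F\succeq\delta I$, and $\log p\le dL+\frac d2\delta^2p^{2/d}$. It follows that
\[
\log_+\frac p{q_F}+|\nabla F-\nabla G|\le CL+\delta^2|x|^2+\tfrac d2\delta^2p^{2/d}+\delta|x|+|\nabla G|\one\{|\nabla G|>R\}.
\]
The last term has mean at most $Ce^{-R^2/4}\le C\delta$, because $\nabla G(X)$ is Gaussian. By \eqref{eq:bad}, \eqref{eq:GN} and $M\delta\le1$, the integral over $\gG^c$ is at most
\[
CL\,\mu(\gG^c)+CM^2\delta^2+C\delta\le CM\delta L^2 .
\]
Adding the two contributions proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rough}]
Put $h=N^{-1/d}$ and $u=\sqrt p$. We may assume that $\omega(h)\le1/2$, since otherwise the claim is trivial. Let $g$ be a fixed smooth probability density supported in $B_1$, and let $u_h$ be the convolution of $u$ with $h^{-d}g(\cdot/h)$. Minkowski's inequality and $\int\nabla g=0$ give
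\[
\|u_h-u\|_{L^2}\le\omega(h),\qquad\|\nabla u_h\|_{L^2}\le C\omega(h)/h,\qquad\big\||x|u_h\big\|_{L^2}\le1+h .
\]
The density $u_h^2/\|u_h\|_{L^2}^2$ is thus within $2\omega(h)$ of $p$ in total variation. Its second moment is at most $16$, and its Fisher information is at most $C\omega(h)^2/h^2$. Rescale it by a factor $4$ and apply Theorem~\ref{thm:rate} with $M=1+C\omega(h)/h$. The triangle inequality finishes the proof.
\end{proof}

\section{Optimality Proof}
\label{app:optim}

The hard distributions place a small mass $m$ at distance of order $m^{-1/2}$ from the origin, where it has room to form many separate bumps.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a probability density $g$ whose square root is smooth and compactly supported in $(0,1)^d$. A copy of $g$ rescaled to a cube of side $h$ has Fisher information $\gI(g)/h^2$. Let $n$ be the smallest positive even integer for which $D=n^d/2$ exceeds $8b$, so that $n\le Cb^{1/d}$. Put
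\[
a=(2d)^{-1/2},\qquad M_0=2\sqrt{\gI(g)}/a,\qquad m=\min\Big\{\frac12,\frac M{M_0n}\Big\}.
\]
Divide the cube $(0,am^{-1/2})^d$ into $n^d$ equal cubes, and group them into $D$ pairs. For $\zeta\in\{0,1\}^D$, let $p_\zeta$ consist of a copy of $g$ of mass $1-m$ in $(-a,0)^d$ and, for each $i$, a copy of mass $m/D$ in the member of the $i$th pair selected by $\zeta_i$. The second moment of $p_\zeta$ is at most $da^2+m\cdot da^2/m=1$. The supports of the copies are disjoint, so
\[
\gI(p_\zeta)\le\frac{\gI(g)}{a^2}(1+m^2n^2)\le\frac{M_0^2+M^2}4\le M^2 .
\]
Hence every $p_\zeta$ belongs to $\gP(M)$.

By the Varshamov--Gilbert bound \citep[Lemma~2.9]{tsybakov}, there are at least $2^{D/8}>2^b$ strings with pairwise Hamming distances at least $D/8$. Any two of them satisfy $\|\sqrt{p_\zeta}-\sqrt{p_{\zeta'}}\|_{L^2}^2\ge m/4$. A given density $q$ can therefore satisfy $\|\sqrt{p_\zeta}-\sqrt q\|_{L^2}^2<m/16$ for at most one of these strings. Since $|\mathcal Q|\le2^b$, some $\zeta$ has $\|\sqrt{p_\zeta}-\sqrt q\|_{L^2}^2\ge m/16$ for the density $q$ of every member of $\mathcal Q$. This squared distance is at most $2\TV$ and at most $\KL$ \citep[Section~2.4]{tsybakov}. Finally, $m\ge c\min\{1,Mb^{-1/d}\}$.
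\end{proof}

\end{document}
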